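\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\poly}{poly}
\newcommand{\fknap}{\textsc{Fair Knapsack}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vot}[1]{\langle #1\rangle}

\title{Fair Knapsack under Restricted Domains:\\ A Classification for Finite Sets of Utilities and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair knapsack is a set of items that maximizes the Nash welfare of a group of voters subject to a budget. Fluschnik, Skowron, Triphaus, and Wilker proved that finding one is NP-hard on single-peaked single-crossing profiles with unit costs and utilities in $\{0,\dots,6\}$. With utilities in $\{0,1\}$, the same problem is known to be polynomial-time solvable. We determine the complexity for every fixed finite set $U$ of utilities and every fixed finite set $C$ of positive costs. As in their construction, single-crossing means single-crossing after breaking ties.

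On single-peaked profiles, with or without single-crossingness, the problem is NP-hard if $|U|\ge3$, or if $|U|=2$, $0\in U$, and $|C|\ge2$. It is polynomial-time solvable in all other cases. With the budget as the parameter, the first hard case is W[1]-hard and the second is fixed-parameter tractable. In both cases we obtain matching running-time bounds under the Exponential-Time Hypothesis. If only single-crossingness is assumed, then any two utility values give NP-hardness and W[1]-hardness, even with unit costs.
\end{abstract}

\section{Introduction}

In the multiagent knapsack problem, items have costs, voters have utilities for the items, and one affordable set of items has to be chosen for everybody. The model covers committee elections, where all costs are equal, and participatory budgeting, where they are not. Fluschnik, Skowron, Triphaus, and Wilker~\cite{FSTW} proposed to choose a set of maximum Nash welfare, and called the resulting problem \fknap.

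Their main theorem says that two standard domain restrictions do not make this problem easy. It is NP-hard on profiles that are both single-peaked and single-crossing, with unit costs and utilities in $\{0,\dots,6\}$. They contrast this with utilities in $\{0,1\}$, for which the method of Peters~\cite{Peters} solves single-peaked unit-cost instances in polynomial time. The tractable case thus rests on three assumptions: two utility values, equal costs, and single-peakedness.

We show that none of the three can be dropped. Utilities in $\{0,1,2\}$ make the problem NP-hard. So do costs in $\{1,2\}$, and so does replacing single-peakedness by single-crossingness. These are special cases of a classification for all fixed finite sets of utilities and costs (Theorem~\ref{thm:main} and Table~\ref{tab:results}). In detail, we prove the following.

\begin{enumerate}[(1)]
\item On single-peaked single-crossing profiles with equal costs, \emph{any three} utility values make \fknap{} NP-hard. It is then also W[1]-hard for the budget $B$. Under the Exponential-Time Hypothesis (ETH), the exponent $O(B)$ of exhaustive search is optimal.
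\item On single-peaked profiles with two utility values, the problem is solvable in time $2^B$ times a polynomial. If one of the values is zero, then any two distinct costs make it NP-hard, and the ETH excludes replacing $2^B$ by $2^{o(B)}$. If the two values are fixed and positive, then it is polynomial-time solvable for every fixed finite set of costs.
\item On single-crossing profiles with equal costs, the hardness results in (1) hold for any two utility values. The proof also shows that Proportional Approval Voting (PAV) is NP-hard on single-crossing approval profiles.
\end{enumerate}

With few utility values there are many ties, and the definition of single-crossingness has to handle them. In (1)--(3), ties may be broken. This is the property that the construction in~\cite{FSTW} has. The definition printed there is more demanding, and we observe that it makes the problem polynomial-time solvable for any fixed number of utility values. For unary-encoded utilities and unit costs, we prove hardness under that definition too. This proof also extends the second central result of~\cite{FSTW}, W[1]-hardness for the number of voters plus the budget, to single-peaked single-crossing profiles.

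\begin{table}[t]
\centering\small
\caption{\fknap{} for fixed finite sets $U$ of utilities and $C$ of costs. SP stands for single-peaked, and SC for single-crossing after breaking ties. FPT and W[1]-hardness refer to the budget.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
 & SP, or both SP and SC & SC\\
\midrule
$|U|=1$ & P & P\\
$|U|=2$, $|C|=1$ & P (essentially \cite{Peters}) & NP-hard, W[1]-hard (Thm.~\ref{thm:equal})\\
$|U|=2$, $|C|\ge2$, $0\notin U$ & P (Thm.~\ref{thm:alg}) & NP-hard, W[1]-hard (Thm.~\ref{thm:equal})\\
$|U|=2$, $|C|\ge2$, $0\in U$ & NP-hard, FPT (Thms.~\ref{thm:costs}, \ref{thm:alg}) & NP-hard, W[1]-hard (Thm.~\ref{thm:equal})\\
$|U|\ge3$ & NP-hard, W[1]-hard (Thm.~\ref{thm:equal}) & NP-hard, W[1]-hard (Thm.~\ref{thm:equal})\\
\bottomrule
\end{tabular}
\end{table}

\section{The Model}

We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. An instance $I$ has a set $V$ of $n$ voters, listed one by one, a set $A$ of $m$ items, and an integer budget $B$. Each item $a$ has a positive integer cost $c(a)$, and each voter $v$ has a nonnegative integer utility $u_v(a)$ for it. Costs and utilities extend additively to sets. A \emph{knapsack} is a set $S\subseteq A$ with $c(S)\le B$.

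\fknap{} asks for a knapsack that maximizes the \emph{Nash welfare} $\prod_{v\in V}(1+u_v(S))$. The decision version asks whether a threshold $W$, given in binary, can be reached. We mostly work with the logarithm
\[
\Phi(S)=\sum_{v\in V}\varphi(u_v(S)),\qquad\text{where }\varphi(x)=\ln(1+x).
\]
For a list $\cG$ of voters, $\Phi_\cG$ denotes the same sum taken over $\cG$.

An \emph{axis} is a linear order of the items. A strict ranking $\succ$ of the items is \emph{consistent} with voter $v$ if $a\succ b$ implies $u_v(a)\ge u_v(b)$. We consider the following classes of profiles.

\begin{description}
\item[Single-peaked.] Along some axis, the utility of each voter first weakly increases and then weakly decreases. Either phase may be empty.
\item[Single-crossing.] One can choose a consistent ranking for each voter, and order the voters, so that each pair of items changes its relative order at most once. This is also known as being \emph{possibly single-crossing}~\cite{EL,CW}.
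\item[Bipolar.] Along some axis, the utility of each voter is either weakly increasing or weakly decreasing.
\item[Block single-crossing.] The voters can be ordered so that, for all items $a$ and $b$, those with $u_v(b)\ge u_v(a)$ are consecutive. This is the definition of single-crossingness printed in~\cite{FSTW}.
\end{description}

\begin{observation}\label{obs:domains}
Bipolar profiles are single-peaked and single-crossing. Single-peaked profiles with two utility values are single-crossing.
\end{observation}
\begin{proof}
A bipolar profile needs only two rankings, the axis and its reverse. The second claim is from~\cite{EL}. Place the $j$-th item of the axis at the point $j$. The items that a voter values highly form an interval; place her at its midpoint, or anywhere if it is empty. Let her rank the items by distance, breaking ties to the left. This ranking is consistent with her utilities. For $j<j'$, it puts item $j$ above item $j'$ exactly when her position is at most $(j+j')/2$.
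\end{proof}

The two versions of single-crossingness agree when there are no ties, but not in general.

\begin{example}
Take three voters and three items. Let voter $v_i$ have utility $1$ for $a_i$ and $0$ for the other items. The profile is single-peaked, and hence single-crossing. It is not block single-crossing: if $v_i$ is the middle voter and $j\ne i$, then $u_v(a_j)\ge u_v(a_i)$ holds for the two outer voters only.
\end{example}

\section{Related Work}

The closest work is that of Fluschnik et al.~\cite{FSTW}. Their profiles with seven utility values are bipolar, as are ours with three. Their W[1]-hardness results concern unrestricted profiles. We borrow their idea of using voters with complementary utilities to force a balanced selection. We know of no later improvement of their theorem on restricted domains; see~\cite{RSM} for a survey. Gupta, Jain, and Seetharaman~\cite{GJS} continued the study of multiagent knapsack for the diverse, median, and best rules. Garg, Kulkarni, and Murhekar~\cite{GKM} proved hardness results for the Nash welfare of public goods on general profiles.

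For approval profiles and equal costs, Peters~\cite{Peters} gave a totally unimodular program for PAV and other Thiele rules on single-peaked profiles. Manurangsi and Sornat~\cite{MS} and Avramidis et al.~\cite{ALSV} recently obtained polynomial-time algorithms for voter-interval profiles, and the latter paper also covers linearly consistent profiles. Corollary~\ref{cor:pav} shows that such algorithms do not extend to all single-crossing approval profiles unless $\mathrm{P}=\mathrm{NP}$. That domain is studied by Elkind and Lackner~\cite{EL} and by Constantinescu and Wattenhofer~\cite{CW}.

Classifications by the set of allowed utility values have also been pursued for private goods, for example for max-min allocation~\cite{VNER}. Our algorithms use the standard technique of encoding ordered variables by thresholds and computing a minimum cut; see Ishikawa~\cite{Ishikawa}.

\section{Computing Fair Knapsacks}

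Our main result is the following.

\begin{theorem}\label{thm:main}
Fix nonempty finite sets $U$ of nonnegative integers and $C$ of positive integers, and restrict \fknap{} to utilities in $U$ and costs in $C$. The following hold on single-peaked profiles, and also on single-peaked single-crossing profiles.
\begin{enumerate}[(i)]
\item The problem is polynomial-time solvable if $|U|=1$, if $|U|=2$ and $|C|=1$, or if $|U|=2$ and $0\notin U$.
\item If $|U|=2$, $0\in U$, and $|C|\ge2$, then it is NP-hard and solvable in time $2^B\poly(|I|)$. Under the ETH, it is not solvable in time $2^{o(B)}\poly(|I|)$.
\item If $|U|\ge3$, then it is NP-hard and W[1]-hard for $B$. Under the ETH, it is not solvable in time $f(B)|I|^{o(B)}$ for any computable $f$.
\end{enumerate}
On single-crossing profiles, the problem is polynomial-time solvable if $|U|=1$, and the conclusions of (iii) hold whenever $|U|\ge2$.
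\end{theorem}

Exhaustive search takes time $(m+1)^B\poly(|I|)$, which matches the bound in (iii). If $|U|=1$, it is optimal to take as many of the cheapest items as possible. The rest of Theorem~\ref{thm:main} follows from Theorems~\ref{thm:alg}, \ref{thm:equal}, and~\ref{thm:costs} below, since hardness is preserved when $U$ or $C$ is enlarged.

The hardness proofs start from \clique: given a graph $G$ with vertex set $[N]$ and an integer $h$ with $2\le h\le N$, decide whether $G$ has $h$ pairwise adjacent vertices. This problem is NP-hard and W[1]-hard for $h$. Under the ETH it has no algorithm with running time $2^{o(N)}$~\cite{IPZ}, and none with running time $f(h)N^{o(h)}$ for computable $f$~\cite{CHKX}.

\subsection{Algorithms for Two Utility Values}

In this subsection the profile is single-peaked, with utilities in $\{\alpha,\beta\}$ for some $\alpha<\beta$. An axis $a_1,\dots,a_m$ on which each voter's items of utility $\beta$ form an interval can be found in polynomial time~\cite{BL}. We first solve a problem that has no budget.

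\begin{lemma}\label{lem:lists}
Let $F\subseteq A$ and $L_1,\dots,L_k\subseteq A\setminus F$ be given. Call a set \emph{admissible} if it equals $F\cup\{a_{s_1},\dots,a_{s_k}\}$ with $s_1<\dots<s_k$ and $a_{s_r}\in L_r$ for all $r$. In polynomial time, one can find an admissible set of maximum Nash welfare or report that none exists.
\end{lemma}
\begin{proof}
Assume $k\ge1$. For $r\in[k]$ and $0\le j\le m$, let $x_{r,j}\in\{0,1\}$ indicate that $s_r\le j$. The admissible sets correspond to the solutions of
\[
x_{r,0}=0,\qquad x_{r,m}=1,\qquad x_{r,j-1}\le x_{r,j},\qquad x_{r+1,j}\le x_{r,j-1},
\]
together with $x_{r,j}\le x_{r,j-1}$ whenever $a_j\notin L_r$.

Consider a voter $v$ whose interval is $\{a_{p+1},\dots,a_q\}$, where $p\le q$. The number of indices $r$ with $p<s_r\le q$ is $t=\sum_r(x_{r,q}-x_{r,p})$. These indices are consecutive, so
\[
(t-i)^+=\sum_{r=1}^{k-i}(x_{r+i,q}-x_{r,p})^+\qquad\text{for } i\in[k-1].
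\]
Indeed, a summand equals one exactly when $r$ and $r+i$ are both among these indices. The voter contributes $\psi(t)=\varphi(u_v(F)+\alpha k+(\beta-\alpha)t)$ to $\Phi$. The increments $\delta_i=\psi(i)-\psi(i-1)$ are positive and decreasing, and
\[
-\psi(t)=-\psi(0)-\delta_1t+\sum_{i=1}^{k-1}(\delta_i-\delta_{i+1})(t-i)^+ .
\]
Note that $x=(x-0)^+$ and $-x=(1-x)^+-1$ for $x\in\{0,1\}$. Hence, up to an additive constant, $-\Phi$ is a sum of polynomially many terms $\lambda(x-x')^+$, where $\lambda\ge0$ and each of $x,x'$ is a variable or one of the constants $0,1$.

Minimizing this sum is a minimum cut problem. Take a node for each variable, a source for the constant $1$, and a sink for the constant $0$. A term $\lambda(x-x')^+$ becomes an arc from $x$ to $x'$ of capacity $\lambda$. A constraint $x\le x'$ becomes such an arc of infinite capacity, and an equation is treated as two inequalities.

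It remains to make the capacities rational. All Nash welfares are positive integers bounded by $\Omega=(1+\beta m)^n$, so distinct values of $\Phi$ differ by at least $1/\Omega$. Round the finite capacities to nonnegative rationals with total absolute error below $1/(2\Omega)$. This takes polynomially many bits, and a minimum cut for the rounded capacities yields an exactly optimal set.
\end{proof}

To use the lemma, we guess enough about an optimal knapsack that all admissible sets have the same cost. Part (i) of the next theorem is essentially due to Peters~\cite{Peters}.

\begin{theorem}\label{thm:alg}
On single-peaked profiles with utilities in $\{\alpha,\beta\}$, where $\alpha<\beta$, \fknap{} is solvable
\begin{enumerate}[(i)]
\item in polynomial time if all costs are equal;
\item in time $2^B\poly(|I|)$ for arbitrary costs;
\item in time $(m+1)^{O(K^4\beta^2)}\poly(|I|)$ if $\alpha>0$ and all costs are at most $K$.
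\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Lemma~\ref{lem:lists} with $F=\emptyset$, all lists equal to $A$, and $k$ the largest affordable number of items.

\smallskip\noindent
(ii): There are $2^B$ sequences $(c_1,\dots,c_k)$ of positive integers with sum at most $B$, including the empty one. For each with $k\le m$, apply the lemma with $F=\emptyset$ and $L_r=\{a\mid c(a)=c_r\}$. Every admissible set is a knapsack, and every knapsack is admissible for one of the sequences.

\smallskip\noindent
(iii): Let $S$ be an optimal knapsack. We show that the axis splits into few segments, in each of which $S$ makes a substantial choice among items of only one cost. Put
\[
X_v=1+u_v(S),\qquad \Lambda=\sum_{v\in V}\frac1{X_v},\qquad D=K\beta(1+K\beta),\qquad \varepsilon=\frac1{2D+2}.
\]
Give voter $v$ the weight $1/X_v$. Give the gap between $a_j$ and $a_{j+1}$ the total weight of the voters with $u_v(a_j)\ne u_v(a_{j+1})$. Each voter contributes to at most two gaps, so the gaps weigh at most $2\Lambda$ in total.

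Cut the axis into segments from left to right, extending each segment as long as its inner gaps weigh at most $\varepsilon\Lambda$ in total. For every segment but the last, its inner gaps and the following gap together weigh more than $\varepsilon\Lambda$. So there are at most $4D+4$ segments. For each segment, the voters whose utility is not constant on it have total weight at most $\varepsilon\Lambda$.

A \emph{class} consists of all items of one cost in one segment. Call a class \emph{mixed} if it has at least $K$ items in $S$ and at least $K$ items outside $S$. We claim that each segment has at most one mixed class.

Suppose that a segment has mixed classes of costs $c_1<c_2$. Obtain $S'$ from $S$ by removing $c_1$ items of the class of cost $c_2$ and adding $c_2$ items of the class of cost $c_1$. Then $c(S')=c(S)$. Let $X'_v=1+u_v(S')$. If $u_v$ is constant on the segment, then $X'_v\ge X_v+\alpha(c_2-c_1)\ge X_v+1$, and so $\ln(X'_v/X_v)\ge1/(2X_v)$. Every voter satisfies $X_v\le X'_v+K\beta\le(1+K\beta)X'_v$, and so $\ln(X_v/X'_v)\le K\beta/X'_v\le D/X_v$. Therefore
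\[
\Phi(S')-\Phi(S)\ge\frac{(1-\varepsilon)\Lambda}{2}-D\varepsilon\Lambda=\frac{\varepsilon\Lambda}{2}>0.
\]
This contradicts the optimality of $S$ and proves the claim.

The algorithm tries all ways to choose
\begin{itemize}
\item a partition of the axis into at most $4D+4$ segments;
\item at most one designated class in each segment, and the number of items to take from it;
\item for each other class, a subset that contains fewer than $K$ or omits fewer than $K$ of its items.
\end{itemize}
There are $(m+1)^{O(DK^2)}$ choices. For each, let $F$ be the union of the chosen subsets. As the lists, take the designated classes from left to right, each repeated as many times as items are to be taken from it. All admissible sets have the same cost. If this cost is at most $B$, apply Lemma~\ref{lem:lists}. By the claim, $S$ is admissible for some choice, so the best set found is optimal.
\end{proof}

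\subsection{Simulating Quadratic Objectives}

Our reductions use two kinds of voters. \emph{Guards} confine the optimum to a family $\cT$ of knapsacks. \emph{Probes} make $\Phi$ imitate a given quadratic polynomial on $\cT$. Each probe handles a single monomial, which is why few utility values suffice.

Fix items, costs, and a budget. Let $\cT$ be a nonempty family of knapsacks, and let $z_e\colon\cT\to\{0,1\}$ be finitely many functions. A \emph{template} consists of the following data, with all numbers in unary.
\begin{enumerate}[(T1)]
\item A polynomial $Q=q_0+\sum_eq_ez_e+\sum_{\{e,f\}}w_{ef}z_ez_f$ with integer coefficients, where the last sum is over pairs of distinct indices and all $w_{ef}\ge0$.
\item A member of $\cT$, a list $\cG$ of guards, and a positive integer $g$. The function $\Phi_\cG$ must have the same value $\Gamma$ on all of $\cT$, and be at most $\Gamma-1/g$ on all other knapsacks.
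\item Probes $v_e^+$ and $v_e^-$ for each $e$, and a probe $v_{ef}$ whenever $w_{ef}>0$. On $\cT$, their utilities must have the respective forms
\[
b+dz_e,\qquad b+d(1-z_e),\qquad b+dz_e+d'z_f,
\]
with given integers $b\ge0$ and $d,d'\ge1$ that may depend on the probe.
\end{enumerate}

\begin{lemma}\label{lem:sim}
From a template one can compute, in polynomial time, a profile consisting of copies of its guards and probes, and a threshold $W$, with the following property. Some knapsack has Nash welfare at least $W$ if and only if $Q(S)\le0$ for some $S\in\cT$.
\end{lemma}
\begin{proof}
Put $\sigma(b,d)=\varphi(b+d)-\varphi(b)$ and $\kappa(b,d,d')=\sigma(b,d')-\sigma(b+d,d')$. For $z,z'\in\{0,1\}$ we have
\[
\varphi(b+dz+d'z')=\varphi(b)+\sigma(b,d)z+\sigma(b,d')z'-\kappa(b,d,d')zz'.
\]
Since $\varphi$ is concave and $\kappa(b,1,1)=-\ln(1-(b+2)^{-2})$,
\begin{equation}\label{eq:bounds}
\frac1{b+2}\le\sigma(b,d)\le d,\qquad \kappa(b,d,d')\ge\kappa(b,1,1)\ge\frac1{(b+2)^2}.
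\end{equation}

We first give each probe $v$ a real weight $\omega_v\ge0$. Below, $\sigma$ and $\kappa$ are evaluated at the parameters of the probe in question. The probe $v_{ef}$ gets weight $w_{ef}/\kappa$. If we add the weighted contributions of these probes to $Q$, the quadratic terms cancel, leaving an affine expression $r_0+\sum_er_ez_e$. Give $v_e^+$ weight $(-r_e)^+/\sigma$ and $v_e^-$ weight $(r_e)^+/\sigma$. Their contributions cancel the linear terms. Hence, for some constant $\Gamma'$,
\[
\sum_{\text{probes }v}\omega_v\,\varphi(u_v(S))=\Gamma'-Q(S)\qquad\text{for all }S\in\cT.
\]
By~\eqref{eq:bounds}, the weights and $|\Gamma'|$ are polynomially bounded, and they can be approximated to any inverse-polynomial error in polynomial time. The same holds for $\Gamma$, which we evaluate on the given member of $\cT$.

Next we turn weights into multiplicities. Let $t$ be the number of probes, and let $Z$ be the maximum of $u_v(A)$ over all probes. Then $0\le\varphi(u_v(S))\le Z$ for each probe $v$ and each set $S$. Put $M=2tZ+4$. Take $n_v\ge0$ copies of each probe $v$, where $|n_v-M\omega_v|\le1$, and let $\nu=\sum_vn_v$. Add $\ell=g(\nu Z+1)$ copies of $\cG$.

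Every knapsack outside $\cT$ has $\Phi(S)\le\ell\Gamma-1$, while every member of $\cT$ has $\Phi(S)\ge\ell\Gamma$. So the optimum is attained in $\cT$. With $\Theta=\ell\Gamma+M\Gamma'$, we have
\[
|\Phi(S)-(\Theta-MQ(S))|\le tZ\qquad\text{for all }S\in\cT.
\]
If $Q(S)\le0$ for some $S\in\cT$, then the optimum is at least $\Theta-tZ$. Otherwise $Q\ge1$ on $\cT$, and the optimum is at most $\Theta-tZ-4$. From an approximation of $\Theta$, compute an integer $\tau$ with $\Theta-tZ-2\le\tau\ln2\le\Theta-tZ$. The threshold $W=\lceil2^\tau\rceil$ has polynomially many bits and separates the two cases.
\end{proof}

We now construct guards. Given values $0\le\alpha<\beta$ and a set $X\subseteq A$, let $\vot X$ be the voter with utility $\beta$ on $X$ and $\alpha$ elsewhere. Suppose that the axis is divided into $k\ge2$ nonempty consecutive \emph{blocks} $A_1,\dots,A_k$. A \emph{transversal} is a set with exactly one item from each block. For each $i\in[k-1]$, put
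\[
P_i=A_1\cup\dots\cup A_i,\qquad X_i=1+\alpha k+(\beta-\alpha)i,\qquad Y_i=1+\alpha k+(\beta-\alpha)(k-i).
\]
The list $\cG$ of \emph{block guards} contains $X_i$ copies of $\vot{P_i}$ and $Y_i$ copies of $\vot{A\setminus P_i}$ for each such $i$.

\begin{lemma}\label{lem:guards}
For the block guards, $\Phi_\cG$ has the same value on all transversals. On any other set of at most $k$ items, it is smaller by at least $1/(4(1+\beta k))$.
\end{lemma}
\begin{proof}
Let $|S|\le k$ and fix $i$. Put $X=1+u_{\vot{P_i}}(S)$ and $Y=1+u_{\vot{A\setminus P_i}}(S)$. Every transversal has $(X,Y)=(X_i,Y_i)$, which gives the first claim. In general,
\[
X+Y=2+(\alpha+\beta)|S|\le X_i+Y_i.
\]
The inequality $\ln x\le2(\sqrt x-1)$ gives $X_i\ln(X/X_i)\le X-X_i-(\sqrt X-\sqrt{X_i})^2$, and likewise for $Y$. So the contribution of the guards of index $i$, minus their contribution on a transversal, is
\[
X_i\ln\frac X{X_i}+Y_i\ln\frac Y{Y_i}\le-\bigl(\sqrt X-\sqrt{X_i}\bigr)^2-\bigl(\sqrt Y-\sqrt{Y_i}\bigr)^2\le0.
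\]
All four numbers are positive integers bounded by $1+\beta k$. The difference is therefore at most $-1/(4(1+\beta k))$ unless $(X,Y)=(X_i,Y_i)$. That equality forces $|S|=k$ and $|S\cap P_i|=i$. If it holds for every $i$, then $S$ is a transversal.
\end{proof}

\subsection{Fair Knapsack with Equal Costs}

\begin{theorem}\label{thm:equal}
Fix integers $0\le\alpha<\beta<\gamma$ and $c_1\ge1$, and let all items have cost $c_1$. \fknap{} is NP-hard, W[1]-hard for $B$, and under the ETH not solvable in time $f(B)|I|^{o(B)}$ for any computable $f$, on each of the following classes:
\begin{enumerate}[(i)]
\item bipolar, and hence single-peaked single-crossing, profiles with utilities in $\{\alpha,\beta,\gamma\}$;
\item single-crossing profiles with utilities in $\{\alpha,\beta\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(G,h)$ be an instance of \clique. Put $k=2h$ and $B=c_1k$. Create blocks $A_i=\{a_{i,1},\dots,a_{i,N}\}$ for $i\in[k]$, and order the items lexicographically to form the axis. Let $\cT$ be the family of transversals. The knapsacks are the sets of at most $k$ items, so the block guards satisfy (T2) by Lemma~\ref{lem:guards}.

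\smallskip\noindent\emph{The polynomial.}
For a transversal $S=\{a_{1,s_1},\dots,a_{k,s_k}\}$, and for $i\in[k]$ and $p\in[N]$, let $z_{i,p}$ indicate that $s_i\le p$. The indices $s_1,\dots,s_h$ will name the vertices of a clique. The other $h$ indices are mirror images of these, which lets us avoid negative quadratic coefficients. For $i\in[h]$ and $p\in[N]$, define
\[
\Delta_i=\sum_{q=1}^N(z_{i,q}+z_{h+i,q})-(N+1),\qquad y_{i,p}=z_{i,p}+z_{h+i,N+1-p}-1.
\]
Then $\Delta_i=N+1-s_i-s_{h+i}$ and $|y_{i,p}|\le1$. If $\Delta_i=0$, then $z_{h+i,N+1-p}$ indicates that $s_i\ge p$, and so $y_{i,p}$ is the indicator of $s_i=p$.

Let $\overline E$ be the set of ordered pairs $(p,q)$ of equal or nonadjacent vertices, and put
\[
Q=h^2N^2\sum_{i=1}^h\Delta_i^2+\sum_{1\le i<j\le h}\ \sum_{(p,q)\in\overline E}y_{i,p}\,y_{j,q}.
\]
The double sum has fewer than $h^2N^2$ terms, so $Q>0$ if some $\Delta_i$ is nonzero. If all $\Delta_i$ vanish, then $Q$ counts the pairs $i<j\le h$ with $(s_i,s_j)\in\overline E$. Any choice of $s_1,\dots,s_h$ extends to a transversal on which all $\Delta_i$ vanish. Thus $Q\le0$ on some transversal if and only if $G$ has a clique of size $h$.

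The variables have nonnegative coefficients in $\Delta_i$ and $y_{i,p}$, so all quadratic monomials in the expansion of $Q$ have nonnegative coefficients. Replace each product $z_{i,p}z_{i,q}$ by $z_{i,\min(p,q)}$, which has the same value. Now (T1) holds, and every quadratic monomial has the form $z_{i,p}z_{j,q}$ with $1\le i<j\le k$.

\smallskip\noindent\emph{Probes for single variables.}
Let $P_{i,p}$ be the prefix of the axis that ends with $a_{i,p}$. A transversal has $i-1+z_{i,p}$ items in $P_{i,p}$ and $k-i+(1-z_{i,p})$ items outside it. So $\vot{P_{i,p}}$ and $\vot{A\setminus P_{i,p}}$ serve as the two probes for $z_{i,p}$. These voters and the guards are all monotone along the axis. The two parts of the theorem differ only in the probe for a monomial $z_{i,p}z_{j,q}$ with $i<j$.

\smallskip\noindent
(i): The probe has utility $\gamma$ on $P_{i,p}$, utility $\beta$ on $P_{j,q}\setminus P_{i,p}$, and utility $\alpha$ elsewhere. Her utility for a transversal is
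\[
\alpha k+(\gamma-\beta)(i-1+z_{i,p})+(\beta-\alpha)(j-1+z_{j,q}),
\]
as (T3) requires. She is monotone along the axis, so every profile of guards and probes is bipolar.

\smallskip\noindent
(ii): The probe is $\vot X$ for
\[
X=\{a_{i,1},\dots,a_{i,p}\}\cup A_{i+1}\cup\dots\cup A_{j-1}\cup\{a_{j,1},\dots,a_{j,q}\}.
\]
Her utility for a transversal is $\alpha k+(\beta-\alpha)(j-i-1+z_{i,p}+z_{j,q})$, as (T3) requires. Assign her the following ranking $\succ_{j,i,q}$, listed from best to worst, with each block in axis order:
\[
A_{j-1},\dots,A_{i+1},\quad a_{j,1},\dots,a_{j,q},\quad A_i,\quad a_{j,q+1},\dots,a_{j,N},\quad A_{i-1},\dots,A_1,\quad A_{j+1},\dots,A_k.
\]
The set $X$ is an initial segment of this ranking, so the ranking is consistent with her utilities. Every other voter is consistent with the axis or with its reverse.

Order the rankings as follows: first the axis, then the rankings $\succ_{j,i,q}$ in lexicographic order of $(j,i,q)$, and last the reversed axis. Two items of the same block change their order only in the last step. For $i'<j'$, we have
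\[
a_{j',q'}\succ_{j,i,q}a_{i',p'}\quad\Longleftrightarrow\quad(j',i',q')\le_{\mathrm{lex}}(j,i,q).
\]
Indeed, the left side is true if $j'<j$ and false if $j'>j$. If $j'=j$, it is true for $i'<i$, false for $i'>i$, and equivalent to $q'\le q$ for $i'=i$. So these two items also change their order exactly once. Hence every profile of guards and probes is single-crossing.

\smallskip
In both cases, Lemma~\ref{lem:sim} yields an equivalent instance of \fknap{} in time $N^{O(1)}$. Its budget is $2c_1h$, so all three lower bounds follow.
\end{proof}

PAV maximizes $\sum_vH(u_v(S))$ over the sets $S$ of $k$ items, where the utilities are in $\{0,1\}$ and $H(x)=\sum_{j=1}^x1/j$.

\begin{corollary}\label{cor:pav}
On approval profiles that are single-crossing after breaking ties, finding an optimal PAV committee is NP-hard, and W[1]-hard for the committee size.
\end{corollary}
\begin{proof}
Use the template of Theorem~\ref{thm:equal}(ii) with $\alpha=0$ and $\beta=c_1=1$, and replace $\varphi$ by $H$. We have $H(0)=0$, and $H$ satisfies~\eqref{eq:bounds}. So the proof of Lemma~\ref{lem:sim} applies, with the rational score threshold $\Theta-tZ$, once we verify (T2).

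Let $x=|S\cap P_i|$ and $y=|S\setminus P_i|$, where $x+y\le k$, and put $\rho=1+1/(2k)$. The guards of index $i$ contribute
\[
\bigl((i+1)H(x)-\rho x\bigr)+\bigl((k-i+1)H(y)-\rho y\bigr)+\rho(x+y).
\]
The increment of the first bracket from $x-1$ to $x$ is at least $1/(2k)$ for $x\le i$, and at most $-1/(2k)$ for $x>i$. The second bracket behaves in the same way around $y=k-i$, and the last term is at most $\rho k$. So $(x,y)=(i,k-i)$ beats every other pair by at least $1/(2k)$, and (T2) holds with $g=2k$.
\end{proof}

\subsection{Fair Knapsack with Two Costs}

We return to single-peaked profiles with two utility values. Part (i) of the next theorem completes the proof of Theorem~\ref{thm:main}. Part (ii) shows that positive utilities alone, without a bound on the costs, do not give tractability.

\begin{theorem}\label{thm:costs}
Fix integers $0\le\alpha<\beta$, and consider single-peaked single-crossing profiles with utilities in $\{\alpha,\beta\}$.
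\begin{enumerate}[(i)]
\item If $\alpha=0$ and the costs lie in $\{c_1,c_2\}$ for fixed positive integers $c_1<c_2$, then \fknap{} is NP-hard. Under the ETH, it is not solvable in time $2^{o(B+m)}\poly(|I|)$.
\item For every $\alpha$, it is NP-hard with two distinct costs that are part of the input and encoded in unary.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(G,h)$ be an instance of \clique. The axis is $a_1,a_1',a_2,a_2',\dots,a_N,a_N'$, with blocks $A_i=\{a_i,a_i'\}$. Set
\[
c(a_i)=c_2,\qquad c(a_i')=c_1,\qquad B=c_1N+(c_2-c_1)h,
\]
where in part (ii) we choose $c_1=N+1$ and $c_2=N+2$. A transversal $S$ represents the vertex set $\{i\mid a_i\in S\}$. It is a knapsack exactly when this set has at most $h$ vertices.

On transversals, let $z_i$ indicate $a_i\in S$, and let $z_i'=1-z_i$ indicate $a_i'\in S$. We treat these as separate variables and put
\[
Q=\binom h2+\sum_{\{i,j\}\in E(G),\ i<j}(z_i'z_j-z_j).
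\]
This polynomial satisfies (T1). Its value is $\binom h2$ minus the number of edges inside the represented set. For a set of at most $h$ vertices, $Q\le0$ therefore holds exactly when the set is a clique of size $h$.

The voters $\vot{\{a_i\}}$ and $\vot{\{a_i'\}}$ serve as the probes for $z_i$ and, with their roles exchanged, for $z_i'$. The probe for $z_i'z_j$ is $\vot X$, where $X$ is the interval from $a_i'$ to $a_j$. A transversal has $j-i-1+z_i'+z_j$ items in this interval, so (T3) holds. It remains to choose $\cT$ and the guards.

\smallskip\noindent
(i): Let $\cT$ consist of the transversals of cost exactly $B$, that is, those representing exactly $h$ vertices. Put $\mu=\varphi(\beta)>1/2$. Since $\varphi(2\beta)<2\mu$, there is a positive integer $R$, depending only on $\beta$, with
\[
R\bigl(2\mu-\varphi(2\beta)\bigr)\ge2\mu.
\]
For each block $A_i$, take $R$ copies of $\vot{A_i}$ and, for each $a\in A_i$, take $R(c(a)-1)+1$ copies of $\vot{\{a\}}$. Write $S_i=S\cap A_i$. These guards contribute $0$ if $S_i=\emptyset$, and $R\mu\,c(S_i)+\mu$ if $|S_i|=1$. If $S_i=A_i$, they contribute
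\[
\bigl(R\,c(S_i)-2R+2\bigr)\mu+R\varphi(2\beta)\le R\mu\,c(S_i).
\]
Summing over the blocks gives
\[
\Phi_\cG(S)\le R\mu\,c(S)+\mu\cdot\bigl|\{i\mid |S_i|=1\}\bigr|,
\]
with equality on transversals. So $\Phi_\cG=\mu(RB+N)$ on $\cT$. Any other knapsack is not a transversal or costs at most $B-1$, and so loses at least $\mu$. Thus (T2) holds with $g=2$.

\smallskip\noindent
(ii): Let $\cT$ consist of all transversals of cost at most $B$. As $B=N(N+1)+h<(N+1)^2$, every knapsack has at most $N$ items. By Lemma~\ref{lem:guards}, the block guards satisfy (T2).

\smallskip
In both parts, each guard and each probe is $\vot X$ for an interval $X$. The profile produced by Lemma~\ref{lem:sim} is therefore single-peaked, and it is single-crossing by Observation~\ref{obs:domains}. This proves NP-hardness. In part (i) we have $B+m=O(N)$, which gives the bound under the ETH.
\end{proof}

\subsection{Block Single-Crossing Profiles}

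Finally, we consider the definition of single-crossingness printed in~\cite{FSTW}. It leaves no room for hardness when the number of utility values is fixed.

\begin{proposition}\label{prop:block}
On block single-crossing profiles with utilities in $U$, \fknap{} is solvable in time $(m+1)^{|U|^2}\poly(|I|)$.
\end{proposition}
\begin{proof}
Suppose that the first and the last voter are both indifferent between $a$ and $b$. The sets $\{v\mid u_v(b)\ge u_v(a)\}$ and $\{v\mid u_v(a)\ge u_v(b)\}$ are consecutive and contain both of these voters. So every voter is indifferent between $a$ and $b$. It follows that the items have at most $|U|^2$ distinct utility vectors. Try all ways of deciding how many items to take for each vector, and always take the cheapest ones.
\end{proof}

In the seven-valued construction of~\cite{FSTW}, all items have distinct utility vectors. That theorem should therefore be read with ties broken, as we have done throughout. Hardness for block single-crossing profiles returns when the number of values may grow.

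\begin{theorem}\label{thm:strict}
With unit costs and unary-encoded utilities, \fknap{} is NP-hard and W[1]-hard for $n+B$, even on bipolar profiles without ties. Such profiles are single-peaked and block single-crossing.
\end{theorem}
\begin{proof}
For the last sentence, list the increasing voters before the decreasing ones.

We reduce from the following problem. Given positive integers $k$ and $T$, and numbers $w_i(j)\in\{0,\dots,T\}$ for $i\in[d]$ and $j\in[r]$, all in unary, decide whether some $J\subseteq[r]$ with $|J|=k$ satisfies $\sum_{j\in J}w_i(j)=T$ for every $i$. The polynomial-time reduction from \textsc{Multicolored Clique} in~\cite{FSTW} shows that this problem is NP-hard and W[1]-hard for $d+k$.

Put $m=(k+1)r+1$, and set $w_i(j)=0$ for $i\in[d]$ and $r<j\le m$. Add two more functions on $[m]$: let $w_0$ be zero everywhere, and let $w_{d+1}(j)$ be $T$ for $j>r$ and zero otherwise. For $0\le i\le d+1$, the function
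\[
f_i(j)=(T+1)j+w_i(j)
\]
is strictly increasing in $j$. Define targets $t_0=(T+1)m$ and $t_i=t_0+T$ for $i\ge1$. Call $S\subseteq[m]$ \emph{exact} if $|S|=k+1$ and $\sum_{j\in S}f_i(j)=t_i$ for all $i$.

If $J$ is a solution, then the index $m-\sum_{j\in J}j$ lies between $r+1$ and $m$, and adding it to $J$ gives an exact set. Conversely, let $S$ be exact. The equation for $i=0$ says that its indices sum to $m$. The equation for $i=d+1$ then says that exactly one index exceeds $r$. By the remaining equations, the other $k$ indices form a solution.

Let the items be $[m]$, with unit costs, and let $B=k+1$. For each $0\le i\le d+1$, create two voters whose utilities for item $j$ are
\[
D+\bigl(Bf_i(j)-t_i\bigr)\qquad\text{and}\qquad D-\bigl(Bf_i(j)-t_i\bigr),
\]
where $D=1+\max_{i,j}|Bf_i(j)-t_i|$. All utilities are positive, polynomially bounded, and strictly monotone in $j$.

For a knapsack $S$, the factors of these two voters in the Nash welfare sum to $2+2D|S|$. Their product is thus at most $(1+DB)^2$, with equality exactly when $|S|=B$ and $\sum_{j\in S}f_i(j)=t_i$. So the Nash welfare $(1+DB)^{2(d+2)}$ can be reached if and only if an exact set exists. Since $n+B=2(d+2)+k+1$, both hardness claims follow.
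\end{proof}

\section{Conclusion}

We classified \fknap{} on single-peaked profiles, on single-crossing profiles with ties broken, and on their intersection, for all fixed finite sets of utilities and positive costs. On single-peaked profiles with equal costs, hardness begins at three utility values. With two values and unequal costs, the complexity depends on whether a voter can be left with nothing from an item. For costs in $\{1,2\}$, for instance, utilities in $\{0,1\}$ are NP-hard while utilities in $\{1,2\}$ are tractable.

Two questions remain open. The exponent in Theorem~\ref{thm:alg}(iii) grows with the largest cost and the larger utility value, and we do not know whether the problem is fixed-parameter tractable for these parameters. Also, Theorem~\ref{thm:costs} concerns voters who approve intervals of items. We have not settled the corresponding problem with two costs on voter-interval profiles.

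\end{document}
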